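# Which Trust Regions Allow Backtracking? Sharp Descent and Complexity Bounds with Applications in Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region methods converge in any norm, but the theory of backtracking along a rejected step relies on an inner product. We determine which norms allow backtracking when the steps are global minimizers of possibly indefinite quadratic models. At nonstationary points, all such steps are descent directions exactly when the norm is smooth. The best constant $\beta$ in the Nocedal–Yuan descent inequality satisfies $\max\{2,S\}\le 1/\beta\le S+1$, where $S$ is the 2-smoothness constant of the norm, and $\beta=1/2$ characterizes inner products. For bounded model Hessians and Lipschitz gradients, we also find the order of the worst-case iteration count, on every finite-dimensional smooth normed space, of a method that resets its radius to the backtracked step length. This count is $O(\varepsilon^{-2})$ exactly when the norm is Hölder smooth. On Stiefel manifolds $\mathrm{St}(n,r)$ with $2\le r\le n-2$, the Schatten $p$-norm has $\beta=1/p$ for $2\le p<\infty$, while spectral-norm steps need not be descent directions.

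**Keywords:** optimization on manifolds; trust-region method; line search; uniform smoothness; worst-case complexity

**MSC:** 90C30; 65K10; 90C26; 46B20

## 1. Introduction

We study the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $f$ is a smooth function on a manifold $\mathcal M$ of finite dimension at least two. A trust-region method for (1) minimizes a model $g(d)+\frac12H[d,d]$ over a ball $\|d\|\le\Delta$ in the current tangent space [1,2].

When the resulting step fails, Nocedal and Yuan [3] shorten it rather than solve another subproblem. Gertz [4] developed a related quasi-Newton method, and Yuan and Yan [5] recently carried the idea to Riemannian manifolds. The justification in [3,5] is that a global minimizer $d$ of the model satisfies

$$-g(d)\ \ge\ \beta\,\|g\|\min\Big\{\Delta,\frac{\|g\|}{\|H\|}\Big\}, \tag{2}$$

with $\beta=1/4$ in [5, Theorem 1]. For convex models, (2) follows from the Cauchy decrease. For indefinite models, such as the symmetric rank-one models of [5], its proof uses the optimality conditions of Gay [6] and Sorensen [7]. These conditions require an inner product.

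Classical trust-region theory has no such restriction [1, Section 6.7]. Boxes are common trust regions, shape-changing norms are used with quasi-Newton models [8], and arbitrary norms appear in composite optimization [9]. In matrix optimization, gradient orthogonalization is a first-order trust-region method in the spectral norm [10]. This leads to our question: *for which shapes of the trust region can a rejected step be reused, and at what cost?*

The cost is not settled by the usual analysis even in the Riemannian case. The $O(\varepsilon^{-2})$ bounds of [11], and the recent general framework [12], keep the radius above a fixed multiple of the smallest gradient norm encountered. Inequality (2) does not provide this when the radius is reset to a backtracked step length. Whether the radius update contracts too aggressively is left open in [5].

To our knowledge, the dependence of backtracking on the norm has not been studied. Our results concern global solutions of the subproblem and are the following.

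1. All steps with $g\ne0$ are descent directions if and only if the norm is smooth. The Gay–Sorensen necessary condition extends to general norms with a loss equal to exactly the 2-smoothness constant $S$ (Theorems 1 and 2).
2. The best constant in (2) satisfies $\max\{2,S\}\le1/\beta\le S+1$. It equals $1/2$ precisely for inner products, and it equals $1/p$ for Schatten $p$-norms on $\mathrm{St}(n,r)$, where $2\le p<\infty$ and $2\le r\le n-2$ (Theorems 3 and 5).
3. For bounded model Hessians and a Lipschitz-type condition on $f$, we prove an iteration bound that is attained, up to constants independent of the norm, on every smooth normed space (Theorem 4). In the Riemannian case it is $O(\varepsilon^{-2})$.

## 2. Preliminaries

A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$ [2]. We give each tangent space a norm, which need not come from an inner product.

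Throughout, $X$ is a real normed space with $2\le\dim X<\infty$. Linear functionals carry the dual norm. For a symmetric bilinear form $H$, we write $H[u]=H[u,u]$, $Hu=H[u,\cdot]$ and $\|H\|=\max_{\|u\|=1}|H[u]|$. The subdifferential of $\frac12\|\cdot\|^2$ is

$$J(u)=\{j\in X^*:\ j(u)=\|u\|^2,\ \|j\|=\|u\|\}.$$

It satisfies $J(tu)=tJ(u)$ for all real $t$.

**Definition 1.** *For $s\ge0$, let*

$$m(s)=\max\{\|a-b\|:\ a\in J(u),\ b\in J(v),\ \|u\|=\|v\|=1,\ \|u-v\|\le s\}.$$

*The norm is smooth if $m(0)=0$. It is Hölder smooth if $m(s)\le Cs^{\nu}$ for some $C,\nu>0$.*

The function $m$ is nondecreasing and, by compactness, right-continuous. Smoothness means that the unit ball has no corners.

**Definition 2.** *The 2-smoothness constant $S(X)\in[1,\infty]$ is the least $S$ such that*

$$\|u+v\|^2\le\|u\|^2+2j(v)+S\|v\|^2\qquad\text{for all }u,v\in X,\ j\in J(u). \tag{3}$$

Inner-product norms have $S=1$, and passing to a subspace does not increase $S$. For Schatten norms with $2\le p<\infty$, Ball, Carlen and Lieb [13] proved

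$$\Big(\tfrac12\|U+V\|_p^p+\tfrac12\|U-V\|_p^p\Big)^{2/p}\le\|U\|_p^2+(p-1)\|V\|_p^2. \tag{4}$$

By the power mean inequality, $t\mapsto\|U+tV\|_p^2-(p-1)t^2\|V\|_p^2$ is therefore concave. Its tangent line at $0$ gives $S\le p-1$. Diagonal matrices give the same bound for $\ell_p^n$.

Finally, $Y$ is a *quotient* of $X$ if some linear map $\pi:X\to Y$ sends the closed unit ball of $X$ onto that of $Y$.

## 3. Trust-Region Method with Backtracking Line Search in a General Norm

At $x_k$, let $X=T_{x_k}\mathcal M$, $g=g_k=Df(x_k)$, $H=H_k$ and $\Delta=\Delta_k$. The subproblem is

$$\min_{d\in X}\ \phi(d)=g(d)+\tfrac12H[d]\qquad\text{s.t.}\quad\|d\|\le\Delta. \tag{5}$$

A *solution* always means a global minimizer. Its *slope* is $\mu=-g(d)$, which is nonnegative because $\phi(d)\le\phi(-d)$. We consider the following version of the method in [3,5], with exact steps and fixed expansion and backtracking factors.

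**Algorithm 1** (Trust-region method with backtracking). Choose $x_0$, $0<\Delta_0\le\Delta_{\max}$, $0<c_2<c_3<1<c_1$, $\alpha,\theta\in(0,1)$ and $\varepsilon>0$. While $\|g_k\|\ge\varepsilon$:

1. Choose $H_k$ and compute a solution $d_k$ of (5).
2. If $f(R_{x_k}(d_k))<f(x_k)$, set $x_{k+1}=R_{x_k}(d_k)$ and $\rho_k=(f(x_k)-f(x_{k+1}))/(-\phi(d_k))$, and take
$$\Delta_{k+1}\ \begin{cases}=\min\{c_1\Delta_k,\Delta_{\max}\},&\rho_k\ge\theta,\ \|d_k\|=\Delta_k,\\ =\Delta_k,&\rho_k\ge\theta,\ \|d_k\|<\Delta_k,\\ \in[c_2\|d_k\|,\,c_3\Delta_k],&\rho_k<\theta.\end{cases} \tag{6}$$
3. Otherwise, find the least $i\ge1$ with $f(R_{x_k}(\alpha^id_k))<f(x_k)$, and set
$$x_{k+1}=R_{x_k}(\alpha^id_k),\qquad\Delta_{k+1}=\alpha^i\|d_k\|. \tag{7}$$

We first record the standard facts that hold in every norm, with the convention $\|g\|/0=\infty$.

**Lemma 1.** *If $d$ solves (5), there are $\lambda\ge0$ and $j\in J(d)$ such that*

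$$g+Hd=-\lambda j,\qquad\lambda(\Delta-\|d\|)=0. \tag{8}$$

*Consequently,*

$$H[d]=\mu-\lambda\|d\|^2,\qquad-\phi(td)=\tfrac12t(2-t)\mu+\tfrac12t^2\lambda\|d\|^2. \tag{9}$$

*Moreover, $-\phi(d)\ge\frac12\|g\|\min\{\Delta,\|g\|/\|H\|\}$. If $\|d\|<\Delta$, then $d$ minimizes $\phi$ on $X$, $\|g\|^2\le\|H\|\mu$, and $\|g\|\le\|H\|\|d\|$.*

**Proof.** Equation (8) says that $-(g+Hd)$ lies in the normal cone of the ball. Applying it to $d$ gives (9). The bound on $-\phi(d)$ follows by minimizing along a unit vector $w$ with $g(w)=-\|g\|$. At an interior solution, $H$ is positive semidefinite and $g=-Hd$. Hence $\|g\|^2=H[d,w]^2\le H[w]H[d]\le\|H\|\mu$, and $\mu\le\|g\|\|d\|$ gives the last claim. □

Besides (2), the papers [3,5] prove that the angle between the step and the negative gradient is monotone. This property places no restriction on the norm.

**Proposition 1.** *Let $d_1,d_2$ solve (5) for the same model and any two radii, with $0<\|d_1\|<\|d_2\|$. Then $g(d_1)/\|d_1\|\le g(d_2)/\|d_2\|$.*

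**Proof.** Write $d_i=r_iu_i$ with $\|u_i\|=1$. Optimality gives

$$g(u_1)+\tfrac{r_1}2H[u_1]\le g(u_2)+\tfrac{r_1}2H[u_2],\qquad g(u_2)+\tfrac{r_2}2H[u_2]\le g(u_1)+\tfrac{r_2}2H[u_1].$$

Multiply by $r_2$ and $r_1$, respectively, and add. □

The descent property does depend on the norm. Let $\beta(X)$ be the largest constant for which (2) holds for every solution of every subproblem on $X$. More finely, set $\gamma_X(0)=0$ and

$$\gamma_X(\tau)=\inf\Big\{\frac{\mu}{\|g\|\Delta}:\ d\text{ solves (5)},\ g\ne0,\ \tau\|H\|\Delta\le\|g\|\Big\},\qquad0<\tau\le1. \tag{10}$$

We can normalize $\Delta=\|g\|=1$, so the infimum is attained by compactness. The function $\gamma=\gamma_X$ is nondecreasing, and $\beta\tau\le\gamma(\tau)\le\tau$. The upper bound comes from $\phi=-\tau b+\frac12b^2$, where $b$ is a unit functional and $\Delta=1$.

If $Y$ is a quotient of $X$, composing a model on $Y$ with $\pi$ preserves $\|g\|$ and $\|H\|$, and its solutions lift with the same slope. Thus

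$$\beta(X)\le\beta(Y),\qquad\gamma_X\le\gamma_Y. \tag{11}$$

**Theorem 1.** *For $s\ge0$ and $0<\tau\le1$,*

$$\gamma\big(m(s)/2\big)\le s,\qquad\tau\le20\gamma(\tau)+4m\big(8\gamma(\tau)\big). \tag{12}$$

*In particular, all solutions of all subproblems with $g\ne0$ are descent directions if and only if the norm is smooth, and then $\gamma>0$ on $(0,1]$. A bound $\gamma(\tau)\ge c\tau^q$ with $c,q>0$ holds if and only if the norm is Hölder smooth.*

**Proof.** For the first inequality, assume $m(s)>0$ and let $u,v,a,b$ attain it. The model

$$\phi(z)=(1-a(z))(1+b(z))-1$$

is at least $-1$ on the unit ball, with equality at $u$. It has $\|g\|=\|a-b\|=m(s)$ and $\|H\|\le2$. The slope of $u$ is

$$1-b(u)\le(1-b(u))+(1-a(v))=(a-b)(u-v)\le s\,m(s),$$

as required.

For the second inequality, let $\Delta=\|g\|=1$ and $\|H\|\le1/\tau$. By right-continuity of $m$, it suffices to show that $\tau\le5s+4m(2s)$ for every $s>4\mu$. This is clear if $s\ge1$. It is also clear if $\|d\|<1$, since then $\mu\ge\tau$. So assume $s<1=\|d\|$.

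Averaging the two inequalities $\phi(\pm z/\|z\|)\ge\phi(d)=-(\mu+\lambda)/2$ gives

$$H[z]+(\mu+\lambda)\|z\|^2\ge0\qquad\text{for all }z.$$

Take $z=d-sw$, where $\|w\|=1$ and $g(w)=-1$. Write $\|z\|^2=1-2sj(w)+E$ with $E\ge0$. By (8) and (9), the inequality becomes

$$2\mu-2s-2s\mu j(w)+s^2H[w]+(\mu+\lambda)E\ge0.$$

Since $4\mu<s<1$ and $\mu+\lambda=2\mu-H[d]\le2/\tau$, we obtain $\tau\le s+2E/s$. For $j'\in J(z)$, convexity gives $E\le2s\|j-j'\|$. Also $|\|z\|-1|\le s$ and $\|d-z/\|z\|\|\le2s$, so $\|j-j'\|\le s+m(2s)$. This proves (12).

If $m(0)>0$, the first construction with $s=0$ gives a solution with $g\ne0$ and $\mu=0$. If $m(0)=0$, the second inequality in (12) forces $\gamma(\tau)>0$. Finally, the two inequalities turn a power bound on either of $\gamma$ and $m$ into a power bound on the other. □

For an inner-product norm, the Gay–Sorensen condition says that $d$ minimizes $\phi+\frac\lambda2\|\cdot\|^2$ on all of $X$, with minimum value $-\mu/2$. The next theorem identifies what remains of this in a general norm. Its first half adapts the chord argument of [7].

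**Theorem 2.** *Let $1\le S<\infty$. Inequality (3) holds if and only if every solution of every subproblem satisfies*

$$\phi(y)+\frac{S\lambda}2\|y\|^2\ge-\frac\mu2\qquad\text{for all }y\in X. \tag{13}$$

**Proof.** For a unit vector $d$, a functional $a\in J(d)$ and $y\in X$, put $\nu=a(y)$ and $Q=1-2\nu+S\|y\|^2\ge(1-\nu)^2$. The right-hand side of (3), evaluated at $u=(1-s)d$, $j=(1-s)a$ and $v=sy$, equals

$$1-2s(1-\nu)+s^2Q. \tag{14}$$

Assume (3). Lemma 1 covers interior solutions, so by scaling let $\|d\|=\Delta=1$ and $g+Hd=-\lambda a$. By continuity we may assume $\nu\ne1$. For $s=2(1-\nu)/Q\ne0$, expression (14) equals $1$, so $d+s(y-d)$ is feasible. Therefore

$$0\le\phi(d+s(y-d))-\phi(d)=\lambda s(1-\nu)+\tfrac{s^2}2H[y-d]=\tfrac{s^2}2\big(\lambda Q+H[y-d]\big).$$

It follows that

$$\phi(y)=\phi(d)+\lambda(1-\nu)+\tfrac12H[y-d]\ge-\tfrac{\mu+\lambda}2+\lambda(1-\nu)-\tfrac{\lambda Q}2=-\tfrac\mu2-\tfrac{S\lambda}2\|y\|^2.$$

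Conversely, assume (13), and take $u,v$ and $j\in J(u)$. The right-hand side of (3) is at least $(\|v\|-\|u\|)^2$. We may therefore assume that $u\ne0$ and that $z=u+v$ has norm one. Put

$$s=1+\|u\|,\qquad d=-u/\|u\|,\qquad a=-j/\|u\|,\qquad y=v/s,$$

so that $z=d+s(y-d)$. Choose $b\in J(z)$.

The model $\phi=(1-a)(1-b)-1$ has $d$ as a solution on the unit ball, with $\lambda=1-b(d)$ and $\mu=2-\lambda$. From $b(z)=1$ we get $1-b(y)=\lambda(1-1/s)$. Hence (13) reads

$$\lambda\big(Q-2(1-\nu)/s\big)\ge0.$$

If $\lambda>0$, then (14) is at least $1=\|z\|^2$, which is (3). If $\lambda=0$, then $b(y)=1$. Thus $\|v\|\ge s$ and $(\|v\|-\|u\|)^2\ge1$, which again gives (3). □

This allows us to compare backtracking with solving a new subproblem.

**Corollary 1.** *Let $d$ solve (5), let $0<t<1$, and let $V=\max\{-\phi(y):\|y\|\le t\|d\|\}$. With $S=S(X)$,*

$$-\phi(td)\ge\min\Big\{t(2-t),\ \max\Big\{\frac1S,\frac t{2-t}\Big\}\Big\}\,V. \tag{15}$$

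*The resulting factors $t(2-t)$ for inner-product norms and $t/(2-t)$ for $\ell_\infty^2$ are sharp.*

**Proof.** If $\|d\|<\Delta$, then $V\le\mu/2$ and (9) suffices. Otherwise normalize $\|d\|=\Delta=1$. If $S<\infty$, Theorem 2 gives $2V\le\mu+S\lambda t^2$.

In any norm, for $\|y\|\le t$ and $s=2/(1+t)$, the point $d+s(y-d)$ is feasible by the triangle inequality. With $\nu=j(y)\le t$, this gives $\frac12H[y-d]\ge-\lambda(1-\nu)/s$. Hence $\phi(y)\ge\phi(d)+\frac12\lambda(1-t)^2$, and so $2V\le\mu+\lambda t(2-t)$. Comparing both bounds with (9) proves (15).

For sharpness of $t(2-t)$, take $\phi=-tb+\frac12b^2$ with $\|b\|=1$ and a unit vector $d$ with $b(d)=t$. In $\ell_\infty^2$, take $\phi(z)=(1-z_1)(1+z_2)-1$, $d=(1,1)$ and $y=(t,-t)$. □

Thus halving a step retains at least $3/4$ of the optimal model reduction at that length in a round region, and at least $1/3$ in any norm. We now come to the main result on (2).

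**Theorem 3.** *With the convention $1/0=\infty$,*

$$\max\{2,S(X)\}\le\frac1{\beta(X)}\le S(X)+1. \tag{16}$$

*Moreover, $\beta(X)=1/2$ if and only if the norm comes from an inner product.*

**Proof.** *Step 1: the upper bound.* Suppose $S=S(X)<\infty$. Normalize $\Delta=1$, and put $P=S+1$ and $h=\max\{\|H\|,P\mu\}$. It suffices to prove $\|g\|^2\le Ph\mu$, since this gives either $\|g\|^2\le P\|H\|\mu$ or $\|g\|\le P\mu$.

Case I: $\lambda\le h$. Apply (13) to $y=tw$, where $\|w\|=1$ and $g(w)=-\|g\|$. Then $\mu-2t\|g\|+Pht^2\ge0$ for all $t$, and the claim follows.

Case II: $\lambda>h$. Then $\|d\|=1$, and $\eta:=H[d]+h=\mu-(\lambda-h)$ lies in $[0,\mu]$. By (3), for every $v$,

$$0\le H[d+v]+h\|d+v\|^2\le\eta+2(Hd+hj)(v)+Ph\|v\|^2.$$

Hence $\|Hd+hj\|\le\sqrt{Ph\eta}$. Since $g=-(\mu-\eta)j-(Hd+hj)$ and $Ph\ge4\mu$,

$$\|g\|\le2\sqrt\mu\,(\sqrt\mu-\sqrt\eta)+\sqrt{Ph\eta}\le\sqrt{Ph\mu}.$$

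*Step 2: a parametrization in the plane.* The lower bounds are trivial if $\beta=0$. In Steps 2–4, let $\beta>0$ and $\dim X=2$. By (12), $m(s)\le2s/\beta$. So $J$ is single-valued and Lipschitz on the unit circle, and by homogeneity on $X$. We describe the unit circle by a second-order linear equation, a classical device in Minkowski geometry [14].

Fix a determinant $[\cdot,\cdot]$ on $X$, and define the Lipschitz field $T$ by $[\,\cdot\,,T(z)]=J(z)$. It is tangent to the unit circle, and $[z,T(z)]=1$ there. Its integral curve $z(s)$ parametrizes the unit circle periodically, with $z'$ Lipschitz and $[z,z']=1$.

Wherever $z''$ exists, we have $[z,z'']=0$, so $z''=-\kappa z$ with $\kappa$ bounded. Moreover $\kappa\ge0$, because $t\mapsto J(z(s))(z(t))$ is maximal at $t=s$. Define the positive continuous function

$$W(s)=\max_t\,[z(s),z(t)].$$

The function $\Psi=\frac12\|\cdot\|^2$ satisfies $D\Psi(rz(s))=r[\,\cdot\,,z'(s)]$ for $r>0$. Differentiating in the direction $v=[v,z']z+[z,v]z'$ gives, wherever $z''(s)$ exists,

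$$D^2\Psi(rz(s))[v]=[v,z']^2+\kappa[z,v]^2\le(1+\kappa W^2)\|v\|^2. \tag{17}$$

*Step 3: curvature limits descent.* We claim that

$$1+\kappa(s)W(s)^2\le1/\beta\qquad\text{wherever }z''(s)\text{ exists}. \tag{18}$$

As $\beta\le1$, assume $\kappa(s)>0$, and put $G=1+\kappa(s)W(s)^2$. The unit functionals $a=[\,\cdot\,,z'(s)]$ and $b=[z(s),\cdot\,]/W(s)$ satisfy

$$a(z(s+t))=1-\tfrac12\kappa(s)t^2+o(t^2),\qquad b(z(s+t))=t/W(s)+o(t).$$

In particular, the unit circle contains no segment through $z(s)$. So $\pm z(s)$ are the only points of the ball with $a^2=1$.

Consider $\phi=-\tau b+\frac12(b^2-a^2)$ on the unit ball. It has $\|g\|=\tau$ and $\|H\|=1$. Its solutions $d_\tau$ lie on the unit circle because $H$ is indefinite, and they approach $\{\pm z(s)\}$ as $\tau\to0$. On the circle near these two points,

$$\phi=-\tfrac12-\tau b+\tfrac12(G+o(1))\,b^2.$$

Comparison with a point where $b=\tau/G$ first gives $b(d_\tau)=O(\tau)$, and then $(b(d_\tau)-\tau/G)^2=o(\tau^2)$. Hence $\mu=\tau^2/G+o(\tau^2)$. Since (2) requires $\mu\ge\beta\tau^2$, we obtain (18).

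By (17) and (18), $D^2\Psi[v]\le\|v\|^2/\beta$ almost everywhere. As $D\Psi$ is Lipschitz, integration along almost every segment, followed by continuity, gives $S\le1/\beta$.

*Step 4: rigidity.* Let $\bar\kappa=\operatorname{ess\,sup}\kappa$. For fixed $s$, the function $\psi(t)=[z(s),z(t)]$ satisfies $\psi(s)=0$, $\psi'(s)=1$ and $\psi''=-\kappa\psi$ almost everywhere. Let $t_s>s$ be the first zero of $\psi'$. Then $\psi\psi'>0$ on $(s,t_s)$, and

$$1=\int_s^{t_s}2\kappa\psi\psi'\,dt\le\bar\kappa\,\psi(t_s)^2\le\bar\kappa\,W(s)^2. \tag{19}$$

Together with (18), this gives $1/\beta-1\ge\bar\kappa\min W^2\ge1$.

Suppose $\beta=1/2$. Then the closed set $Z=\{s:\bar\kappa W(s)^2=1\}$ is nonempty. For $s\in Z$, equality in (19) forces $\kappa=\bar\kappa$ almost everywhere on $[s,t_s]$. By (18) and (19), this interval lies in $Z$. Since $Z$ is closed, the argument continues indefinitely to the right. By periodicity, $\kappa=\bar\kappa$ almost everywhere. Thus $z''=-\bar\kappa z$, and the unit circle is an ellipse.

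*Step 5: higher dimensions.* Given $u,v$, $j\in J(u)$ and $j'\in J(u+v)$, choose a two-dimensional quotient $\pi:X\to Y$ whose kernel lies in $\ker j\cap\ker j'$. Then $\pi$ preserves the norms of $u$ and $u+v$, does not increase that of $v$, and $j$ descends to an element of $J(\pi u)$. Hence, by (11),

$$S(X)\le\sup_YS(Y)\le\sup_Y1/\beta(Y)\le1/\beta(X).$$

Likewise $\beta(X)\le\beta(Y)\le1/2$. If $\beta(X)=1/2$, every two-dimensional quotient of $X$ is Euclidean. By duality, so is every two-dimensional subspace of $X^*$. The parallelogram law then holds in $X^*$, so $X$ is Euclidean. The converse follows from (16) with $S=1$. □

### The Analysis of Convergence

Let $\gamma(\tau)=\inf_x\gamma_{T_x\mathcal M}(\tau)$. We use the following assumptions, as in [11].

**Assumption 1.** *$f(x_0)-\inf f\le F$, where $0<F<\infty$.*

**Assumption 2.** *There is $L>0$ such that $\|H_k\|\le L$ for all $k$, and*

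$$|f(R_x(u))-f(x)-Df(x)[u]|\le\tfrac L2\|u\|^2\qquad\text{for all }x\text{ and }\|u\|\le\Delta_{\max}.$$

The effect of the norm is measured by

$$\Lambda(\varepsilon)=\sup_{\varepsilon/(L\Delta_{\max})\le\tau\le1}\ \frac{\ln(e/\gamma(\tau))}{\ln(e/\tau)}\ \ge1. \tag{20}$$

Below, $c$ and $C$ denote positive constants that depend only on $c_1,c_2,c_3,\alpha,\theta$.

**Theorem 4.** *(a) Suppose that Assumptions 1 and 2 hold, $\gamma>0$ on $(0,1]$, and $\varepsilon\le L\Delta_0$. Then every line search terminates, and the number of iterations of Algorithm 1 is at most*

$$C\Lambda(\varepsilon)\Big(\frac{LF}{\varepsilon^2}+\ln\frac{eL\Delta_0}\varepsilon\Big). \tag{21}$$

*(b) Let $\mathcal M=X$ have a smooth norm, let $R_x(u)=x+u$, and fix $L,F,\Delta_{\max}$. For all sufficiently small $\varepsilon$, there are a function $f$, forms $H_k$, a radius $\Delta_0\in[\varepsilon/L,\Delta_{\max}]$ and solutions $d_k$ such that both assumptions hold and at least $c\Lambda(\varepsilon)LF/\varepsilon^2$ iterations are performed.*

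**Proof.** Multiply the norms by $L/\varepsilon$ and $f$ by $L/\varepsilon^2$. This makes $\varepsilon=L=1$ and replaces $F$ and $\Delta_{\max}$ by $LF/\varepsilon^2$ and $L\Delta_{\max}/\varepsilon$. Write $\Lambda$ for (20).

(a) The slopes are positive, so the line searches terminate. Call an iteration *successful* if the full step is accepted with $\rho_k\ge\theta$. Put $\delta=(1-\theta)/2$. By Lemma 1,

$$-\phi(d_k)\ge\tfrac12\min\{\Delta_k,1\},\qquad\|d_k\|\ge\min\{\Delta_k,1\}.$$

The actual and predicted reductions differ by at most $\Delta_k^2$. Hence every *small* iteration, meaning one with $\Delta_k\le\delta$, is successful and expands the radius. Call a successful iteration with $\Delta_k>\delta/c_1$ *productive*. Each such iteration lowers $f$ by at least $\theta\delta/(2c_1)$, so there are at most $CF$ of them.

At an unsuccessful iteration, put $\tau_k=\min\{1,1/\Delta_k\}$ and $q=\max\{c_3,\alpha\}<1$. We claim that

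$$c\,\gamma(\tau_k)\le\Delta_{k+1}\le q\Delta_k. \tag{22}$$

Only the first inequality needs proof. In case (6), $\Delta_{k+1}\ge c_2\delta$. In case (7), the factor $t=\alpha^{i-1}$ was rejected, so $0\le-t\mu_k+\frac12t^2\|d_k\|^2$. Therefore $\Delta_{k+1}=\alpha t\|d_k\|\ge2\alpha\mu_k/\Delta_k\ge2\alpha\gamma(\tau_k)$.

Define $\Phi_k=\ln(e\Delta_k/\delta)$ if $\Delta_k>\delta$, and $\Phi_k=0$ otherwise. This quantity increases only at productive iterations, each time by at most $1+\ln c_1$. Its decreases therefore sum to at most $\Phi_0+CF$.

An unsuccessful iteration with $\Delta_{k+1}>\delta$ decreases $\Phi$ by at least $\ln(1/q)$. One with $\Delta_{k+1}\le\delta$ decreases it by $\Phi_k\ge\ln(e/\tau_k)\ge1$. By (22), the latter is followed by at most

$$C\ln(e/\gamma(\tau_k))\le C\Lambda\Phi_k$$

consecutive small iterations. Since $\Delta_0\ge1$, all small iterations arise in this way. Every iteration is productive, unsuccessful or small, so summation gives (21).

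(b) Let $x_0=0$, let $b$ be a unit functional, and let $w$ be a unit vector with $b(w)=1$. Choose a smooth function $\zeta\ge-F$ with $|\zeta''|\le1$ and $\zeta(t)=-t$ for $t\le F-2$. The objective will equal $-b$ near every iterate that we construct.

An *ordinary* iteration uses $H_k[u]=b(u)^2$. It takes $d_k=\Delta_kw$ if $\Delta_k\le1$, and otherwise any $d_k$ with $b(d_k)=1$ and $\|d_k\|=\Delta_k$. This step solves (5), has $\rho_k\ge1$, raises $b$ by $\min\{\Delta_k,1\}$, and gives $\Delta_{k+1}=\min\{c_1\Delta_k,\Delta_{\max}\}$. With $f=\zeta\circ b$ and $\Delta_0=1$, at least $F-3$ ordinary iterations occur. This proves (b) when $\Lambda$ is at most a constant $\Lambda_0$, which we take sufficiently large below.

Let $\Lambda>\Lambda_0$. Choose $\tau\in[1/\Delta_{\max},1]$ for which the quotient in (20) is at least $\Lambda/2$, and write $\gamma=\gamma(\tau)>0$. Then $\gamma/\tau\le e^{1-\Lambda_0/2}$ is as small as we wish.

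Choose $b$, $\hat H$ and $\hat d$ attaining (10) with $g=-b$ and $\Delta=1$. Thus $\|\hat H\|\le1/\tau$ and $b(\hat d)=\gamma$. As $\gamma<\tau$, Lemma 1 gives $\|\hat d\|=1$. Let $a\in J(\hat d)$. For every $\Delta\ge1/\tau$, the vector $\Delta\hat d$ solves (5) with $g=-b$ and $H=\hat H/\Delta$, and $\|H\|\le1$.

Start with $\Delta_0=1/\tau$. The run consists of cycles. A cycle begins at a point $y$ with radius $\Delta\in[1/\tau,c_1/\tau]$ and trial step $\Delta\hat d$. We force this step to be shortened to length $O(\gamma)$. Ordinary iterations then follow until the radius is again at least $1/\tau$.

To force the shortening, fix a smooth $\chi\ge0$ supported in the unit disc of $\mathbb R^2$, with $\chi(0)=2$ and $\|D^2\chi\|\le M^2/2$. Put $\sigma=(1-\alpha)/4$ and $a_i=\alpha^i\Delta$. Let $I$ be the first index with $a_I<M^2\gamma/\sigma^2$; it is positive because $\gamma$ is small. For $0\le i<I$, add to $\zeta\circ b$ the function

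$$x\mapsto\gamma a_i\,\chi\Big(\frac{a(x-y)-a_i}{r_i},\ \frac{b(x-y)-\gamma a_i}{r_i}\Big),\qquad r_i=M\sqrt{\gamma a_i}\le\sigma a_i. \tag{23}$$

Each of these functions has second derivative of norm at most one. Their supports are disjoint because $\alpha(1+\sigma)<1-\sigma$. For large $\Lambda_0$, every point $x$ of the $i$th support satisfies

$$|b(x-y)|<\frac1{2c_1},\qquad(a-b)(x-y)\ge(1-\gamma-2\sigma)a_i>\alpha a_i\ge a_I. \tag{24}$$

The values of $b$ increase along the proposed run, and the last step of each cycle raises $b$ by at least $1/c_1$. So the slabs in (24) belonging to different cycles are disjoint. The only iterates in the slab around $y$ are $y$ and points $y+a_I\hat d+sw$ with $s\ge0$. At these points $(a-b)(x-y)\le a_I$. Thus no iterate lies in any support. Furthermore,

$$f(y+a_i\hat d)=f(y)+\gamma a_i\quad(i<I),\qquad f(y+a_I\hat d)=f(y)-\gamma a_I.$$

Algorithm 1 therefore follows the proposed run.

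Since $a_I<M^2\gamma/\sigma^2$, a cycle has at least $c\ln(e/\gamma)\ge\frac c2\Lambda\ln(e/\tau)$ iterations. It raises $b$ by at most $C\ln(e/\tau)$, because the radii below one form a geometric series and the remaining steps each contribute one.

Use $\lfloor(F-3)/(C\ln(e/\tau))\rfloor$ cycles. All iterates and supports then lie where $\zeta$ is linear, so $\|D^2f\|\le1$, $f(x_0)=0$ and $f\ge-F$. Finally, $\ln(e/\tau)\le\ln(e\Delta_{\max})=o(F)$ as the original $\varepsilon$ tends to zero. The run thus has at least $c\Lambda F$ iterations. □

**Corollary 2.** *On a smooth normed space, the worst-case iteration count in the setting of Theorem 4(b) is $O(\varepsilon^{-2})$ if and only if the norm is Hölder smooth. On any manifold with $S(T_x\mathcal M)\le S<\infty$ for all $x$, the bound (21) holds with $\Lambda\le1+\ln(S+1)$. For Riemannian metrics, $\Lambda\le1+\ln2$.*

**Proof.** The function $\Lambda$ is bounded exactly when $\gamma$ has a power lower bound, so Theorems 1 and 4 give the first claim. The others follow from $\gamma(\tau)\ge\tau/(S+1)$. □

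**Remark 1.** Solving (5) globally can be expensive in a general norm. It is enough to solve it on any subspace, for example a plane, that contains a unit vector $w$ with $g(w)=-\|g\|$. This restriction preserves $\|g\|$ and increases neither $S$ nor $\|H\|$. Hence (2) still holds with $\beta=1/(S+1)$, and (21) holds with $1+\ln(S+1)$ in place of $\Lambda$.

**Remark 2.** The method of [5] also permits $\Delta_{k+1}=c_3\Delta_k$ after backtracking. With that choice, the left-hand side of (22) can be replaced by a constant, and the factor $\Lambda$ disappears from (21). The factor is thus the cost of the reset (7).

## 4. Applications in Matrix Optimization

### 4.1. Schatten Norms on the Stiefel Manifold

Let $\mathrm{St}(n,r)=\{x\in\mathbb R^{n\times r}:x^\top x=I_r\}$ with $2\le r\le n-2$. Its tangent vectors are $\xi=x\Omega+x_\perp K$, where $\Omega$ is skew-symmetric and $x_\perp$ completes $x$ to an orthogonal matrix.

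**Theorem 5.** *Let $X$ be $\ell_p^n$ with $n\ge2$, or $T_x\mathrm{St}(n,r)$ with $2\le r\le n-2$ and the Schatten $p$-norm. Then*

$$\beta(X)=\begin{cases}1/p,&2\le p<\infty,\\0,&1\le p<2\ \text{ or }\ p=\infty.\end{cases}$$

*For $2\le p<\infty$ and $\varepsilon\le L\Delta_{\max}/8$,*

$$\frac{\ln(ep/2)}{\ln(8e)}\le\Lambda(\varepsilon)\le1+\ln p.$$

*For $p\in\{1,\infty\}$, some solution with $g\ne0$ is not a descent direction.*

**Proof.** In both cases $\ell_p^2$ is a quotient of $X$. For the Stiefel manifold, use $\xi\mapsto(K_{11},K_{22})$. This map is contractive, and diagonal matrices $K$ with $\Omega=0$ give isometric lifts.

For $p\in\{1,\infty\}$, the space $\ell_p^2$ is not smooth. For $1<p<2$, we have $\|(1,t)\|_p^2-1\sim(2/p)|t|^p$, so $S(\ell_p^2)=\infty$. Theorems 1 and 3, with (11), settle these cases.

Let $2\le p<\infty$. By (4) and Theorem 3, $\beta(X)\ge1/p$. In $\ell_p^2$, take $z=2^{-1/p}(1,1)$ and $v=2^{-1/p}(1,-1)$. Then $J(z)(v)=J(v)(z)=0$, so in (17) we have $[v,z']=0$ and $|[z,v]|=W$. Since $\|z+tv\|_p^2=1+(p-1)t^2+o(t^2)$, it follows that $\kappa W^2=p-1$. Now (18) and (11) give $\beta(X)\le1/p$.

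The upper bound on $\Lambda$ is in Corollary 2. For the lower bound, take $u=((3/4)^{1/p},(1/4)^{1/p})$, and let $\tilde u$ be $u$ with its coordinates exchanged. Then

$$\|u-\tilde u\|_p=(3/2)^{1/p}(1-3^{-1/p})\le2/p.$$

The first coordinates of $J(u)$ and $J(\tilde u)$ differ by $(3/4)^{1-1/p}-(1/4)^{1-1/p}\ge1/4$. Hence $m(2/p)\ge1/4$ in $\ell_p^2$. By (11) and (12), $\gamma_X(1/8)\le2/p$. Take $\tau=1/8$ in (20). □

### 4.2. Breakdown for the Brockett Cost Function in the Spectral Norm

Consider the Brockett function $f(x)=\operatorname{trace}(x^\top AxN)$ on $\mathrm{St}(4,2)$, with

$$N=\operatorname{diag}(1,2),\qquad A=\begin{pmatrix}0&0&-\frac12&0\\0&0&0&\frac14\\-\frac12&0&1&0\\0&\frac14&0&\frac12\end{pmatrix}.$$

At $x_0=(e_1,e_2)$, we have $f(x_0)=0$ and $g_0(\xi)=-\xi_{31}+\xi_{42}$. Use the spectral norm, $\Delta_0=1$, and the approximate Hessian $H_0[\xi]=-4\xi_{31}\xi_{42}$.

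The model is affine in each of $\xi_{31},\xi_{42}\in[-1,1]$. Its values at $(1,1)$, $(-1,-1)$, $(1,-1)$ and $(-1,1)$ are $-2$, $-2$, $0$ and $4$. Since feasible matrices have columns of length at most one, the only solutions are $d=\pm(e_3,e_4)$. For either sign,

$$\mathrm{Exp}_{x_0}(td)=x_0\cos t+d\sin t,\qquad f(\mathrm{Exp}_{x_0}(td))=2\sin^2t\ge f(x_0).$$

With the exponential retraction, the first line search never terminates, although $x_0$ is not stationary.

### 4.3. Optimal Smoothing of the Spectral Norm

Let $n\ge2r$ and $r\ge8$. The Schatten norm with $p=\ln r$ is within a factor $e$ of the spectral norm $\|\cdot\|_\infty$, and Theorem 5 gives $\beta=1/\ln r$. No other smoothing achieves a better order.

**Corollary 3.** *Let $n\ge2r\ge4$. If a norm on $T_x\mathrm{St}(n,r)$ satisfies $\|\xi\|_\infty\le\|\xi\|\le\omega\|\xi\|_\infty$, then $\beta\le\omega^2/\lfloor\log_2r\rfloor$.*

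**Proof.** We use the standard embedding of $\ell_1^k$ in $\ell_\infty^{2^k}$, with $k=\lfloor\log_2r\rfloor$. Choose $\xi_i=x_\perp K_i$ for $1\le i\le k$, where the $K_i$ are diagonal sign matrices and every sign pattern occurs in some diagonal position. Then $\|\sum_i\epsilon_i\xi_i\|_\infty=k$ for all signs $\epsilon_i$. Averaging (3) over the signs, one at a time, gives $k^2\le Sk\omega^2$. Now use $\beta\le1/S$. □

## 5. Conclusions

For globally solved subproblems, three levels of smoothness of the trust region correspond to three properties of backtracking. Smoothness is equivalent to descent. Hölder smoothness is equivalent to $O(\varepsilon^{-2})$ worst-case complexity of Algorithm 1 on a normed space. Finite 2-smoothness is equivalent to the Nocedal–Yuan inequality, whose constant is largest exactly for Riemannian metrics.

The complexity lower bound uses freely chosen bounded model Hessians, and we do not claim that a particular quasi-Newton update attains it. It also remains to locate $1/\beta$ within $[S,S+1]$ for a general norm.
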